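# The Optimal Rate of Low-Rank Gossip Is a Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

In PowerGossip, each pair of neighbors averages a low-rank projection of their model difference, using fixed mixing weights and no step size. The known guarantee is the rate of ordinary gossip, slowed down by the compression ratio δ. We ask how fast this update can be under the best choice of projections, and determine the rate exactly on every connected network with edge weights at most 1/2. If the mixing matrix is positive definite, the optimal contraction per round is $g^\delta$, where $g$ is the geometric mean of its nontrivial eigenvalues. Otherwise, a data-independent sequence of rank-one projections reaches the exact average in polynomially many rounds. The spectral gap only governs a start-up cost, which we show that no adaptive low-rank compressor can avoid. On a ring, the optimal number of rounds is at most of order $(n^2+\log\frac1\varepsilon)/\delta$, with matching lower bounds, while full-precision gossip needs order $n^2\log\frac1\varepsilon$.

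## 1 Introduction

Decentralized learning replaces a central server by repeated averaging between neighbors. Its communication cost is usually described by two numbers: the spectral gap $\rho$ of the mixing matrix, and the fraction $\delta$ of the model that fits in a message.

Vogels, Karimireddy and Jaggi [1] introduced a particularly simple way to compress these messages. Each edge picks a projection, and its endpoints gossip only the projected part of their difference. For random projections, they bound the number of rounds to accuracy $\varepsilon$ by $O(\frac1{\rho\delta}\log\frac1\varepsilon)$. In floats, this is the cost of uncompressed gossip. Their experiments on unstructured data agree: none of the compressed methods saves communication. One might conclude that a projection can only help by exploiting structure in the data.

In this paper, we ask what the best sequence of projections achieves when it is chosen *without seeing the data*. The weights, the update rule and the memory of the workers stay as they are.

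The answer does not involve the spectral gap. Projections that do not commute can move disagreement from the slow eigenvectors of the network to the fast ones, and the only lasting obstruction is the rate at which the update shrinks volume. For example, take the lazy walk on a ring with an odd number $n$ of workers. Full-precision gossip contracts by $\cos^2(\pi/n)$ per round. If only half of the data is sent, the optimal asymptotic contraction is exactly $1/2$ per round, for every such $n$. For even $n$, the workers reach the exact average in finite time.

We also locate the part of the cost that the gap does control. Halving the error takes order $1/\rho$ rounds per unit of rank in the data, even for compressors that know all the data. On rings, this start-up cost and the volume bound together give the optimal number of rounds at every accuracy, up to constant factors.

## 2 Related work

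**Compressed gossip.** ChocoGossip [2] supports general contractive compressors in $O(\frac1{\rho^2\delta}\log\frac1\varepsilon)$ rounds. Yang et al. [3] recently obtained $O(\frac{1}{\delta\sqrt\rho}\log\frac1\rho\log\frac1\varepsilon)$ with replicas and Chebyshev momentum. In these bounds and in [1], a power of $1/\rho$ multiplies $\log\frac1\varepsilon$. We remove this factor, for the update of [1] itself. At moderate accuracy, momentum remains faster than any choice of projections (Theorem II).

**Finite-time consensus.** Exact averaging is possible on every connected graph if the weights may be redesigned in each round [4, 5], and such schemes can be much faster than ours. With prescribed weights the picture is more rigid. Shi et al. [6] prove that pairwise midpoint averaging of scalars can terminate for all inputs only if $n$ is a power of two. We show that this obstruction disappears once nodes hold two numbers and may average along a direction. Our schedule for paths uses the perfect shuffles of Angel and Holroyd [7].

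**Switched systems and products of projections.** The update is a matrix-weighted consensus iteration [8]. Ron, Margaliot and Branicky [9] ask for the best switching law between scalar consensus protocols and derive a maximum principle for it. Our optimal rate is a lower spectral radius. The idea of attaining its determinant bound by rotating slow directions into fast ones appears in Bochi and Morris [10, Example 1.1], whose general formula concerns perturbations of the given matrices. Here the rotations must be built exactly from gossip rounds. For this we use the classical fact that slowly turning projections drag a vector along with little loss [11].

## 3 Decentralized averaging with projections

Each of $n\ge2$ workers holds a matrix $X_i\in\mathbb R^{p\times q}$. In round $t$, it performs

$$X_i^{(t)}=X_i^{(t-1)}+\sum_{j\in\mathcal N_i}W_{ij}\big(X_j^{(t-1)}-X_i^{(t-1)}\big)P_{ij}^{(t)},\tag{1}$$

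where $P_{ij}^{(t)}=P_{ji}^{(t)}$ is an orthogonal projection on $\mathbb R^q$. The case $P=vv^\top$ is the compressor of [1]. By flattening the data to $p=1$, the model also covers left projections and coordinate sparsification.

A *schedule* is a finite list of projections for all edges, fixed in advance. Its *error* is the largest ratio, over all inputs, of the final to the initial value of $(\sum_i\|X_i-\bar X\|_F^2)^{1/2}$, where $\bar X$ is the average. Let $T^\star(\varepsilon)$ be the smallest length of a schedule with error at most $\varepsilon$.

For $e=\{i,j\}$, write $w_e=W_{ij}$, $b_e=(\mathbf e_i-\mathbf e_j)/\sqrt2$ and $L_e=2b_eb_e^\top$, so that $W=I-\sum_ew_eL_e$. A round acts on each row of the data by

$$M=I-\sum_ew_eL_e\otimes P_e.\tag{2}$$

The sum lies between $0$ and $(I-W)\otimes I\preceq2I$. Hence $M$ is a symmetric contraction that fixes consensus states. The error of a schedule is the operator norm of its product on $H\otimes\mathbb R^q$, where $H=\mathbf 1^\perp$. In particular, it does not depend on $p$. We call the $q$ coordinates *columns*.

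## 4 Algorithm

The construction has three layers.

First, an edge can simulate a different weight. Define the *gate*

$$G_e(c)=I-(1-c)\,b_eb_e^\top .$$

It multiplies the difference across $e$ by $c$ and keeps the sum. Thus $c=0$ averages the endpoints and $c=-1$ swaps them. By turning its projection through a half circle in the plane of two columns, an edge applies a gate with $c$ close to $-1$ to one of them (Lemma 1). The other column, the *helper*, undergoes some gate too, but the two are not mixed.

Second, polynomially many gates produce an exact multiple $\alpha Q$, with $0<\alpha\le1$, of any rotation $Q$ of $H$ (Lemma 2).

Third, when $W\succ0$, we let $Q$ permute an orthonormal eigenbasis of $W$ on $H$ cyclically, with one sign chosen to make $\det Q=1$. Every direction then spends equal time at every eigenvalue.

> **Algorithm 1** (Rank-$k$ gossip with rotating modes, for $W\succ0$)
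>
> 1. **input** a number $m$ of rounds per mode
> 2. **for** $a=1,\dots,q$ **do**
> 3. &emsp;make columns $a,\dots,a+k-1$ active and column $a+k$ the helper (mod $q$)
> 4. &emsp;**repeat** $n-1$ times
> 5. &emsp;&emsp;run $m$ rounds in which every edge projects onto the active columns
> 6. &emsp;&emsp;apply $\alpha Q$ to each active column in turn

### 4.1 Properties

**Memory.** Every round is an instance of (1). The helper is an ordinary column of the data and needs no initialization.

**Stability.** Suppose every projection is replaced by another within distance $\tau$ in operator norm. Each matrix (2) then moves by at most $2\tau$. Since rounds are contractions, the error after $T$ rounds grows by at most $2\tau T$.

**Idle edges.** We allow $P_e=0$. If $k=1$ and $q\ge3$, idle edges can instead project onto a third column, which only contracts that column. After conjugating the whole schedule by one uniformly random orthogonal matrix, each compressor has exactly the law of the random projection in [1]. The gain comes entirely from their correlations.

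## 5 Theoretical analysis

### 5.1 Assumptions and setup

**(A1) Network.** $W$ is symmetric, nonnegative and doubly stochastic, and its positive off-diagonal entries form a connected graph. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$.

**(A2) Weights.** Every edge satisfies $0<w\le w_e\le\frac12$.

**(A3) Compression.** Every projection has rank at most $k$, where $1\le k<q$. We write $\delta=k/q$.

The upper bound in (A2) holds for Metropolis weights, for every positive semidefinite $W$, and for all experiments in [1]. For $W\succ0$, put

$$g=(\lambda_2\cdots\lambda_n)^{1/(n-1)}=(\det W)^{1/(n-1)}.$$

### 5.2 Convergence rates

**Optimal rate.** Our main result determines the cost of high accuracy, including its leading constant.

**Theorem I.** *There is an absolute constant $C$ such that the following holds under (A1)–(A3).*

*(a) If $W$ is positive definite, then for all $0<\varepsilon<1$,*

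$$\frac{\log(1/\varepsilon)}{\delta\log(1/g)}\;\le\;T^\star(\varepsilon)\;\le\;\frac{\log(1/\varepsilon)}{\delta\log(1/g)}+\frac{qk\,n^C}{w}.$$

*(b) If $W$ is not positive definite, then $T^\star(0)\le q\,n^C/w$, using projections of rank at most one.*

*In particular, exact consensus in finite time is possible if and only if $W$ is not positive definite.*

By the AM–GM inequality, $g$ is at most the average self-weight $\frac1n\sum_iW_{ii}$. If all self-weights equal $1/2$, the optimal rate is therefore at most $2^{-\delta}$, however poorly the graph is connected.

The lower bound in (a) concerns a determinant, so it also holds in root mean square for standard normal data. Part (b) needs (A2). On a path with weights $0.6$ and $0.3$, the matrix $W$ is indefinite. Yet a round with two rank-one projections at angle $\theta$ has determinant $-0.08-0.18\cos^2\theta$, and rounds with an idle edge are invertible too.

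**Start-up cost.** An additive term in Theorem I is unavoidable, even for far more powerful compressors.

**Theorem II.** *Assume (A1). Consider any method with updates $X_i\leftarrow X_i+\sum_jW_{ij}Y_{ij}$, where the messages may depend on all data and satisfy*

$$Y_{ji}=-Y_{ij},\qquad \operatorname{rank}Y_{ij}\le k,\qquad \langle Y_{ij},X_j-X_i\rangle=\|Y_{ij}\|_F^2 .$$

*There is an input on which reaching relative error $\varepsilon\in[0,1)$ takes*

$$T\ \ge\ (1-\varepsilon)^2\,\frac{\min(p,q)}{k}\cdot\frac{(1+\lambda_2)^2}{4(1-\lambda_2)}\quad\text{rounds.}$$

This covers exact truncated SVDs, and PowerGossip with any number of power iterations per round. Taking $p=q$ gives $T^\star(\frac12)=\Omega\big(\frac1{\delta(1-\lambda_2)}\big)$ whenever $\lambda_2\ge0$. So the dependence on $\delta$ and the gap in [1] is right for a constant-factor contraction, which is what their analysis of SGD uses.

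**Explicit schedules.** The exponent $C$ in our proof is large. On rings and many other common topologies, a direct construction does much better.

**Theorem III.** *Assume (A1)–(A3), and suppose the graph has a Hamiltonian path. Then for $0<\varepsilon<1$,*

$$T^\star(\varepsilon)=O\Big(\frac{n^2+\log(1/\varepsilon)}{\delta\,w}\Big).$$

*If $w>\frac14$, let $m\ge2$ be the least integer with $2w(1+\cos\frac\pi m)\ge1$. For $n\ge m$, we have $T^\star(0)=O_w(n^2/\delta)$.*

**What makes this possible.** The schedules are correlated in time, differ between edges, and do not commute. Giving up any one of these can bring the gap back.

**Proposition IV.** *Assume (A1)–(A3) and $\lambda_2\ge0$, and consider $T$ rounds.*

1. *If the rounds are independent and $\mathbb E P_e^{(t)}=\delta I$, the expected error is at least $(1-\delta(1-\lambda_2))^T$.*
2. *If all edges share one projection in each round, the error is at least $\lambda_2^{\delta T}$.*
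3. *If the graph is a path and all projections commute, the error is at least $\lambda_2^{T}$.*

## 6 The ring

The experiments in [1] use rings with a common edge weight $w$. There $1-\lambda_2=\Theta(w/n^2)$, and $g\ge1-4w$ when $w<\frac14$. Theorems I–III give the following round counts for $\varepsilon\le\frac12$ and large $n$, with constants depending on $w$.

| Edge weight | Full precision | Best schedule at ratio $\delta$ |
|---|---|---|
| $w<\frac14$ | $\Theta(n^2\log\frac1\varepsilon)$ | $\Theta\big((n^2+\log\frac1\varepsilon)/\delta\big)$ |
| $\frac14<w<\frac12$ | $\Theta(n^2\log\frac1\varepsilon)$ | $\Theta(n^2/\delta)$, even for $\varepsilon=0$ |

The weights $\frac13$ and $0.436$ used in [1] both belong to the second row. For them, rank-one messages compute the exact average of arbitrary data with the traffic that full-precision gossip needs for constant accuracy, up to a constant factor.

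At the threshold $w=\frac14$, the eigenvalues are $\cos^2(\pi j/n)$. For even $n$ one of them is zero, and for odd $n$ we get $g=\frac14$. This is the example from the introduction.

## 7 Conclusion

The update behind PowerGossip can be much faster than its analysis with random projections suggests. Its optimal rate is set by the determinant of the mixing matrix, and it can terminate exactly when that matrix is not positive definite.

These results describe the limits of the update. They do not show that power iteration finds such schedules, and they do not improve rates for SGD. On general graphs, our schedules require knowledge of $W$ and come from a fixed-point argument. It remains open whether the additive term can be reduced to $\tilde O\big(\frac1{\delta(1-\lambda_2)}\big)$ on every graph with weights bounded away from zero.

## A Optimal rate (Proof of Theorem I)

Constants in $O(\cdot)$ are absolute, and unmarked matrix norms are operator norms. A round that uses only the edge $e$ and two columns keeps the sum of the endpoints. It multiplies their difference, a vector in $\mathbb R^2$, by $I-2w_eP_e$. These factors are symmetric, so running a schedule backwards transposes its product.

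**Lemma 1 (Programming an edge).** *Fix an edge $e$ and two columns, and use rank-one projections on $e$ only.*

*(a) Let $c\in(-1,-\frac13]\cup[\frac13,1]$. In $O\big(\frac1{w(1+c)}\big)$ rounds, we can apply $G_e(c)$ to the first column and some $G_e(c')$ with $|c'|\le1$ to the second.*

*(b) Let $t\ge0$. In $O(1/w)$ rounds, we can multiply the difference by a matrix whose first row is $c\,(1,t)$ for some $c>0$.*

*Proof.* Let $R_\theta$ be rotation by $\theta$, and let $u_\theta=(\cos\theta,\sin\theta)^\top$. Using the projection orthogonal to $u_\theta$ for $\lceil1/w\rceil$ rounds multiplies the difference by

$$A_\theta=R_\theta\begin{pmatrix}1&0\\0&\beta\end{pmatrix}R_{-\theta},\qquad 0\le\beta=(1-2w_e)^{\lceil1/w\rceil}<\tfrac14 .$$

Adding a common angle to all factors conjugates a product by a rotation. So any symmetric product with eigenvalue $c$ can be turned into $\operatorname{diag}(c,c')$, which is what (a) requires.

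The product $A_0A_\theta A_0$ is symmetric. Its top eigenvalue moves continuously from $1$ at $\theta=0$ to $\beta$ at $\theta=\pi/2$. This proves (a) for $c\in[\frac13,1]$.

For negative $c$, take $N\ge N_0$, where $N_0$ is a large absolute constant. For $0\le h\le4/N$, consider

$$\Gamma(h)=A_{Nh}\cdots A_hA_0=R_{Nh}Z,\qquad Z=(A_0R_{-h})^NA_0 .$$

The matrix $A_0R_{-h}$ sends $(x,y)$ to

$$(x',y')=\big(x\cos h+y\sin h,\ \beta(y\cos h-x\sin h)\big).$$

If $x>0$ and $|y|\le hx$, then $x'\ge(1-2h^2)x\ge x/2$ and $|y'|\le2\beta hx\le hx'$. Starting from $(1,0)$, induction gives

$$Z_{11}\ge1-32/N,\qquad |Z_{21}|\le hZ_{11}.\tag{3}$$

Since $\|Z\|\le1$, both off-diagonal entries of $Z$ are $O(N^{-1/2})$. Since $\det Z=\beta^{N+1}$, we also have $Z_{22}=O(1/N)$. Therefore

$$\Gamma(h)=u_{Nh}u_0^\top+O(N^{-1/2}).$$

The continuous function $\Gamma_{21}-\Gamma_{12}=\sin(Nh)+O(N^{-1/2})$ has a zero with $Nh\in[\frac{3\pi}4,\frac{5\pi}4]$. At this zero, $\Gamma$ is symmetric, has negative trace, and has norm at least $1-32/N$. So it has an eigenvalue $c_0\in[-1,-1+32/N]$. Choose $N=\max(N_0,\lceil32/(1+c)\rceil)$. Then $c/c_0\in[\frac13,1]$, and composing with the gate for $c/c_0$ proves (a).

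For (b), take $N=N_0$. By (3), the vector $\Gamma(h)u_0$ is nonzero and its angle is within $h$ of $Nh$. As $h$ varies, this angle takes every value in $[0,\pi/2]$. Choose $h$ so that the vector is a positive multiple of $(1,t)^\top$, and run the rounds backwards. ∎

**Lemma 2 (Rotating the modes).** *For every $Q\in SO(H)$ there is $\alpha\in(0,1]$ such that $O(n^{34}/w)$ rounds on two columns apply $\alpha Q$ to the disagreement in the first column. The second column undergoes a contraction, and the columns are not mixed.*

*Proof.* The case $n=2$ is trivial, so let $n\ge3$.

*Step 1: approximating symmetric exponentials.* Let $S$ be symmetric on $H$ with $\|S\|\le1/n$, and extend it by $S\mathbf1=0$. Summing over all pairs of nodes, we have $S=-\sum_{i<j}S_{ij}L_{ij}$, and $\sum_{i<j}L_{ij}=nI$ on $H$. Hence on $H$,

$$S-I=-\sum_{i<j}a_{ij}L_{ij},\qquad a_{ij}=\tfrac1n+S_{ij}\in[0,\tfrac2n].$$

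For an integer $r\ge2$, the Trotter product satisfies

$$\Big\|\Big(\prod_{i<j}\exp(-a_{ij}L_{ij}/r)\Big)^r-\exp(S-I)\Big\|\le\frac{4n^2}r .$$

Indeed, all factors are contractions and $\sum\|a_{ij}L_{ij}\|\le2n$. By Taylor's theorem, one sweep and $\exp((S-I)/r)$ are thus both within $2n^2/r^2$ of $I+(S-I)/r$.

Each factor is a gate $G_{ij}(c)$ with $c=\exp(-2a_{ij}/r)\in[\frac13,1]$. If $\{i,j\}$ is not an edge, write this gate as an edge gate conjugated by swaps along a fixed path. This gives at most $rn^3$ edge gates in total. Now replace each swap $G_e(-1)$ by $G_e(-1+\kappa)$, where $\kappa=1/(r^2n)$. The resulting product $\Phi(S)$ is continuous in $S$, and

$$\|\Phi(S)-\exp(S-I)\|\le5n^2/r.\tag{4}$$

*Step 2: approximating all maps near the identity.* Fix an orthonormal basis of $H$, and let $D=\operatorname{diag}(1,\dots,n-1)/n^2$. For any linear map $E$ on $H$, define a symmetric matrix $S'$ by $S'_{aa}=0$ and

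$$S'_{ab}=\frac{E_{ab}-E_{ba}}{2\sinh(D_{aa}-D_{bb})}\qquad(a\ne b).$$

Then $\exp(D)S'\exp(-D)$ has the same antisymmetric part as $E$. So $S=E-\exp(D)S'\exp(-D)$ is symmetric. Both $S$ and $S'$ are linear in $E$ and have norm $O(n^3\|E\|)$. For $\|E\|\le n^{-3}$, this gives

$$\exp(S)\exp(D)\exp(S')\exp(-D)=I+E+O(n^6\|E\|^2).$$

Let $\eta$ be a sufficiently small constant times $n^{-6}$. For $\|E\|\le2\eta$, we then have $\|S\|,\|S'\|\le1/n$, and the remainder above is at most $\eta/2$. Let $r$ be a sufficiently large constant times $n^8$. By (4), the continuous map

$$\Psi(E)=\exp(4)\,\Phi(S)\Phi(D)\Phi(S')\Phi(-D)$$

satisfies $\|\Psi(E)-I-E\|\le\eta$ whenever $\|E\|\le2\eta$.

*Step 3: exactness.* Suppose $\|Z-I\|\le\eta$. The map $E\mapsto Z-\Psi(E)+E$ sends the ball of radius $2\eta$ into itself. At a Brouwer fixed point, $\Psi(E)=Z$. Thus $\exp(-4)Z$ is exactly a product of at most $4rn^3$ edge gates.

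Finally, $Q=Z^\ell$ for $\ell=\lceil\pi/\eta\rceil$ and a rotation $Z$ with $\|Z-I\|\le\eta$. This uses $O(n^{17})$ gates. By Lemma 1(a), each costs $O(1/(w\kappa))=O(n^{17}/w)$ rounds. ∎

**Lemma 3 (Volume loss).** *If $W\succ0$, every round satisfies $\det M\ge(\det W)^k$.*

*Proof.* Let $B$ have columns $\sqrt{2w_e}\,b_e$, so that $W=I-BB^\top$. Put $A=I-B^\top B$. Then $0\prec A\preceq I$ and $\det A=\det W$.

Write $P_e=V_eV_e^\top$ with orthonormal columns, and let $V$ be the block-diagonal isometry with blocks $V_e$. Then $M=I-(B\otimes I)VV^\top(B^\top\otimes I)$. Sylvester's determinant identity gives

$$\det M=\det\big(V^\top(A\otimes I)V\big).$$

For a unit vector $z$, Jensen's inequality gives

$$\log\langle Vz,(A\otimes I)Vz\rangle\ge\langle Vz,(\log A\otimes I)Vz\rangle .$$

Sum this over an orthonormal eigenbasis of $V^\top(A\otimes I)V$. Since $(\log A)_{ee}\le0$, we obtain

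$$\log\det M\ge\sum_e\operatorname{rank}(P_e)\,(\log A)_{ee}\ge k\operatorname{tr}\log A=k\log\det W.\qquad∎$$

For rank-one projections on all edges, this is Oppenheim's inequality for Hadamard products.

**Proof of part (a).** The space $H\otimes\mathbb R^q$ has dimension $(n-1)q$, and rounds are the identity on its complement. By Lemma 3, any $T$ rounds have error at least

$$(\det W)^{kT/((n-1)q)}=g^{\delta T}.$$

This is the lower bound.

For the upper bound, run Algorithm 1 with $m=\big\lceil\frac{\log(1/\varepsilon)}{k(n-1)\log(1/g)}\big\rceil$. In the eigenbasis of $W$ on $H$, the matrix $QW^m$ is a weighted cyclic shift. Hence

$$(QW^m)^{n-1}=\pm(\det W)^mI\quad\text{on }H.$$

Each pass of the outer loop therefore contracts every active column by at least the factor $g^{m(n-1)}$. It does not expand or mix any columns. Each column is active $k$ times, so the error is at most $g^{km(n-1)}\le\varepsilon$. The number of rounds is $q(n-1)\big(m+O(kn^{34}/w)\big)$, as claimed. ∎

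For part (b) we need a step that loses rank in the first column, whatever the helper holds.

**Lemma 4 (A singular step).** *If $W\not\succ0$, there are $O(1/w)$ rounds on two columns $(x,y)$ after which the first column equals $\Sigma x$. Here $\Sigma$ is a fixed matrix that is singular on $H$.*

*Proof.* If some edge has weight $\frac12$, use it alone on the first column. Otherwise, write $W_F=I-\sum_{e\in F}w_eL_e$ and add the edges to $F$ one at a time. At some point $W_F\succ0$ but $W_F-w_fL_f\not\succ0$. So $W_F-w'L_f$ is singular for some $w'\in(0,w_f]$, and its kernel lies in $H$.

Since $w_f<\frac12$, we can choose $\theta\in[0,\pi/2)$ with

$$w'=\frac{w_f\cos^2\theta}{\tau},\qquad \tau=1-2w_f\sin^2\theta>0 .$$

Run one round in which the edges of $F$ project onto $u_0$, the edge $f$ projects onto $u_\theta$, and all other edges are idle. Put $\xi=b_f^\top x$, $\zeta=b_f^\top y$ and $\sigma=2w_f\sin\theta\cos\theta$. The new values are

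$$x'=W_Fx-(2w_f\cos^2\theta\;\xi+\sigma\zeta)\,b_f,\qquad \zeta'=\tau\zeta-\sigma\xi .$$

Using $2w_f\cos^2\theta+\sigma^2/\tau=2w'$, we find

$$x'+\tfrac\sigma\tau\,\zeta'\,b_f=(W_F-w'L_f)\,x .$$

Now apply Lemma 1(b) on $f$ with $t=\sigma/\tau$. The first column becomes

$$G_f(c)\big(x'+t\zeta'b_f\big)=G_f(c)(W_F-w'L_f)\,x.\qquad∎$$

**Proof of part (b).** Work with two columns, so that the disagreement lies in $H\oplus H$. Suppose the possible values of the first column form a nonzero subspace $U\subseteq H$. Use Lemma 2 to rotate a nonzero vector of $U$ into $\ker\Sigma$, and then apply Lemma 4. (For $n=2$, no rotation is needed.) This lowers $\dim U$. After at most $n-1$ repetitions, we have a schedule $K$ whose range lies in $0\oplus H$.

Exchanging the roles of the columns gives a schedule $K'$ whose range lies in $H\oplus0$. Its reversal $K'^\top$ vanishes on $0\oplus H$. Hence $K'^\top K=0$, and both columns are in exact consensus after $O(n^{35}/w)$ rounds. Repeat this for $\lceil q/2\rceil$ pairs that cover all columns. ∎

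## B Start-up cost (Proof of Theorem II)

Let $r=\min(p,q)$, and let $U\in\mathbb R^{p\times q}$ have $r$ singular values equal to one. Let $\phi\in H$ be a unit eigenvector of $W$ for $\lambda_2$. Start from $X_i=\phi_iU$, which has average zero and energy $\sum_i\|X_i\|_F^2=r$.

Consider one round. All sums include $j=i$, with $Y_{ii}=0$. Antisymmetry and the projection property give

$$-2\sum_{i,j}W_{ij}\langle X_i,Y_{ij}\rangle=\sum_{i,j}W_{ij}\|Y_{ij}\|_F^2 .$$

So the energy decreases by

$$\ell=\sum_i\Big(\sum_jW_{ij}\|Y_{ij}\|_F^2-\Big\|\sum_jW_{ij}Y_{ij}\Big\|_F^2\Big)=\frac12\sum_{i,j,l}W_{ij}W_{il}\|Y_{ij}-Y_{il}\|_F^2 .$$

Put $a_{ij}=\langle U,Y_{ij}\rangle$ and $\bar a_i=\sum_jW_{ij}a_{ij}$. Since $\|U\|=1$ and $Y_{ij}-Y_{il}$ has rank at most $2k$, we have $(a_{ij}-a_{il})^2\le2k\|Y_{ij}-Y_{il}\|_F^2$. Therefore

$$\sum_{i,j}W_{ij}(a_{ij}-\bar a_i)^2\le2k\ell .$$

The quantity $\sum_i\phi_i\langle U,X_i\rangle$ changes in this round by $\Delta=\sum_i\phi_i\bar a_i$. Antisymmetry and the eigenvalue equation give, respectively,

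$$\sum_{i,j}W_{ij}(\phi_i-\phi_j)a_{ij}=2\Delta,\qquad\sum_{i,j}W_{ij}(\phi_i-\phi_j)\bar a_i=(1-\lambda_2)\Delta .$$

Subtract these, and apply Cauchy–Schwarz with $\sum_{i,j}W_{ij}(\phi_i-\phi_j)^2=2(1-\lambda_2)$. This yields

$$(1+\lambda_2)^2\Delta^2\le4k(1-\lambda_2)\,\ell .$$

The tracked quantity starts at $r$, and it is at most $\varepsilon r$ once the relative error is $\varepsilon$. The energy losses sum to at most $r$. Thus

$$(1+\lambda_2)^2(1-\varepsilon)^2r^2\le(1+\lambda_2)^2\,T\sum_t\Delta_t^2\le4k(1-\lambda_2)\,Tr.\qquad∎$$

## C Explicit schedules (Proof of Theorem III)

We use only the edges of the Hamiltonian path, and write $J=\mathbf1\mathbf1^\top/n$. We rely on the following result.

> **Angel and Holroyd [7, Theorem 1].** Fix a sequence of adjacent swaps that reverses the list $1,\dots,n$ and exchanges each pair of labels exactly once. Give the swap that exchanges $u<v$ the probability $\frac{v-u}{v-u+1}$. If the swaps are performed independently with these probabilities, the resulting permutation is uniform.

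Taking expectations of the permutation matrices shows that the corresponding gates multiply to $J$. Their parameters are

$$c=-\frac{v-u-1}{v-u+1}.$$

**Lemma 5 (Two singular layers).** *We have $J=K_2\Lambda K_1$, where $K_1$ and $K_2$ are layers of gates $G_e(0)$, and $\Lambda$ consists of $n$ layers of gates with $c\in[-1+\frac2n,-\frac13]$. Each layer uses disjoint edges.*

*Proof.* In the first layer, exchange the labels $\{1,2\},\{3,4\},\dots$. As a target order, take the reversed list with the pairs $\{2,3\},\{4,5\},\dots$ restored to increasing order. The current list and the target disagree exactly on the pairs with $v-u\ge2$.

Odd–even transposition sort [12] reaches the target in $n$ layers, and exchanges each of these pairs once. A last layer exchanges $\{2,3\},\{4,5\},\dots$. Every pair has now been exchanged exactly once, and the formula for $c$ gives the claim. ∎

Choose an active column and a helper. By Lemma 1(a), applied to disjoint edges in parallel, $\Lambda$ costs $O(n^2/w)$ rounds.

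Replace each $K_i$ by $s$ rounds in which its edges project onto the active column. This turns $G_e(0)$ into $G_e((1-2w_e)^s)$. So the product differs from $J$ by at most $2\exp(-2ws)$, which is at most $\varepsilon$ for $s=\lceil\log(2/\varepsilon)/(2w)\rceil$. The helper only undergoes contractions, so a column that has been processed stays accurate.

We can treat $k'=\min(k,\lfloor q/2\rfloor)\ge k/2$ active columns at once, each with its own helper. Thus $O(1/\delta)$ batches suffice, which proves the first claim.

Now let $w>\frac14$ and $n\ge m$. For $i=1,2$, cut the path into blocks of between $m$ and $2m$ nodes without cutting an edge of $K_i$. To do so, remove $m$ or $m+1$ nodes as long as more than $2m$ remain. One of the two choices works, because the edges of $K_i$ are disjoint.

Let $J_i$ average exactly within these blocks. Then $K_1J_1=J_1$ and $J_2K_2=J_2$, so

$$J_2\Lambda J_1=J_2K_2\Lambda K_1J_1=J .$$

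The weighted Laplacian of each block has an eigenvalue at least $2w(1+\cos\frac\pi m)\ge1$. So the block's mixing matrix is not positive definite. By Theorem I(b), applied to all blocks in parallel, $J_i$ can be performed on both the active column and the helper in $O_w(1)$ rounds. Processing the columns in batches as before gives $T^\star(0)=O_w(n^2/\delta)$. ∎

## D Restricted schedules (Proof of Proposition IV)

1. By independence, the expected product of the rounds is $(I-\delta(I-W))^T\otimes I$. The claim follows from convexity of the operator norm.

2. Let $\phi$ be an eigenvector for $\lambda_2$. A round with shared projection $P$ preserves $\phi\otimes\mathbb R^q$ and acts on it as $I-(1-\lambda_2)P$. This map has determinant at least $\lambda_2^k$. So the product has norm at least $\lambda_2^{kT/q}$.

3. Diagonalize all projections simultaneously, and follow one column. In each round, the vector of differences $z_e=x_{e+1}-x_e$ is multiplied by $I-K\Omega$. Here $K$ is tridiagonal with entries $(-1,2,-1)$, and $\Omega$ is diagonal with $\Omega_{ee}\in\{0,w_e\}$. These matrices are nonnegative by (A2).

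   When all edges are active, $I-K\Omega$ is similar to the restriction of $W$ to $H$. It therefore has a positive left Perron vector $\psi$ with eigenvalue $\lambda_2$. Making an edge idle sets one column of $K\Omega$ to zero. Hence $\psi^\top(I-K\Omega)\ge\lambda_2\psi^\top$ entrywise in every round. The product has spectral radius at least $\lambda_2^T$, and the error is at least this large. ∎
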